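\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Fault}{\mathsf{Fault}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Door}{\mathsf{Door}}

\begin{document}

\begin{abstract}
Symbolic controllers for systems with an unknown time--varying delay use a whole segment of the state trajectory at each sampling time. We determine the worst--case cost of using only the sampled state. We consider $C^2$ systems without input delay that contract over a sampling period longer than twice the largest delay. The delay has rate less than one and bounded second derivative. We first show that a reach--avoid specification that can be enforced from sampled states, with margin and measurement noise $\eps$, can be enforced with margin and noise $\eps/2$ by a controller whose number of states and completion time are at most $\exp(\exp(O(\eps^{-1/4})))$. We then show that both bounds are optimal, up to the constant in the top exponent. The example is a fixed six--dimensional linear system, in which the delay may vary arbitrarily little and arbitrarily slowly, with a specification that depends on $\eps$. When trajectory segments are measured, the worst--case completion time is only $\exp(\Theta(\eps^{-1/4}))$.
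\end{abstract}

\title[Symbolic Control of Time--Delay Systems from Sampled States]{Symbolic Control of Time--Varying Time--Delay Systems from Sampled States:\\ Doubly Exponential Worst--Case Time and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\textbf{keywords:} Time--varying delays, symbolic control, incremental stability, partial observation, lower bounds.

\section{Introduction}

Symbolic control replaces a continuous plant by a finite game, solves the game, and carries the winning strategy back to the plant. For incrementally stable systems this can be done with any prescribed precision $\eps$, see \cite{PGT08,PT09}. The method was extended to known constant delays in \cite{PPDT10}, and to unknown time--varying delays by Pola, Pepe and Di Benedetto in \cite{PPD}. There the delay is treated as an opponent, and the history $x_{k\tau}$, i.e.\ the segment of the trajectory that precedes the sampling time $k\tau$, is quantized by first--order splines. When the incremental stability is exponential, counting the spline coefficients gives at most $\exp(O(\eps^{-1/2}\log(1/\eps)))$ symbolic states.

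A strategy refined from this model depends in general on $x_{k\tau}$, whereas a digital controller usually receives only the vector $x(k\tau)$. The plant forgets its past exponentially fast, so one could hope to extend the method to such controllers at a moderate price, for instance by storing the last $O(\log(1/\eps))$ samples. In this paper we show that this is impossible and we determine the price. We consider the task of steering $x(t)$ to one subset of $\mathbb{R}^n$ while avoiding another. For tasks that can be achieved with margin $\eps$, the worst--case cost of achieving them with margin $\eps/2$ is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
measurement & resource & worst case\\
\hline
history $x_{k\tau}$ & completion time & $\exp(\Theta(\eps^{-1/4}))$\\
sample $x(k\tau)$ & completion time & $\exp(\exp(\Theta(\eps^{-1/4})))$\\
sample $x(k\tau)$ & controller states & $\exp(\exp(\Theta(\eps^{-1/4})))$\\
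\hline
\end{tabular}
\end{center}

In the last two rows the margin also bounds the measurement noise. The upper bounds (Theorem \ref{th:upper}) hold for all systems with a $C^2$ vector field, bounded solutions and no input delay that contract over a sampling period $\tau>2\Dmax$. The delay signals are those of \cite{PPD}. The lower bounds (Theorem \ref{th:main}) hold for one linear system made of six first--order lags, with sets tailored to $\eps$. In this example an open--loop input achieves the task. Yet every controller that achieves it from the samples $x(k\tau)$ needs doubly exponential time, even with exact measurements and zero margin.

Output--feedback symbolic control has been studied in \cite{MOS20,KZZ}, among others, by means of the subset construction for games with incomplete information \cite{Reif84,CDHR07}. Doubly exponential plans are a known feature of succinctly described discrete systems \cite{HJ99}. These results do not tell whether the blow--up occurs for a fixed contracting plant as $\eps\to0$. Lower bounds on the size of abstractions of deterministic finite--dimensional systems were recently derived in \cite{DG25}. We know of no earlier lower bound of the present kind for time--delay systems, nor of an upper bound with exponent $1/4$.

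The proofs have three main steps. First, the future of $x(t)$ depends on the history only through its present value and its primitive, in a Lipschitz way. The primitives of reachable histories have four bounded derivatives, which gives the exponent $1/4$. Second, the delay can use this resolution in full. It can keep about $\eps^{-1/4}$ symbols circulating in the history for an unlimited time, without changing any sample $x(k\tau)$. Third, two time--invariant subsets of the state space can force these symbols to run a binary counter. The discrete ingredients are classical: successive delay intervals are viewed as rows of an array \cite{AGLM92}, a computation is described by tiles \cite{vEB97}, and hidden cycles of different lengths force a wait equal to their least common multiple \cite{SM73,Chr86}.

Section 2 fixes the setting. Section 3 proves an incremental estimate in a weak norm, from which Section 4 derives the upper bounds. Section 5 contains the example and the main result, and Section 6 concludes. Notation is collected in the Appendix.

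\section{Time--Delay Systems, Specifications and Controllers}

We study the system
\begin{equation}\label{sys}
\Sigma:\qquad \dot x(t)=f(x(t),x(t-\Delta(t)),u(t)),\qquad x_0=\xi_0,
\end{equation}
where $x(t)\in\mathbb{R}^n$, and $x_t(\vartheta)=x(t+\vartheta)$, $\vartheta\in[-\Dmax,0]$, is the \emph{history} at time $t$. The initial history $\xi_0$ is known. Given a sampling time $\tau>0$, we call $[k\tau,(k+1)\tau[$ the $k$--th \emph{period}. Inputs are constant in each period and take values in a compact set $U$.

Fix $0\le\Dmin<\Dmax$, $d\in\,]0,1[$ and $M>0$. Let $\mathcal D_\tau$ be the set of $PC^2$ functions $\Delta:[0,\tau]\to[\Dmin,\Dmax]$ with $|\dot\Delta|\le d$ and $|\ddot\Delta|\le M$. As in the time--discretized system of \cite{PPD}, a \emph{delay signal} is any concatenation of elements of $\mathcal D_\tau$. We write $x(t,\phi,u,\Delta)$ and $x_t(\phi,u,\Delta)$ for the solution with initial history $\phi$. The set of all histories $x_{k\tau}(\xi_0,u,\Delta)$, $k\ge0$, is denoted by $\mathcal R$. We assume the following.

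\begin{itemize}
\item[(A.1)] $f$ is $C^2$, $\xi_0$ is $C^1$, and all solutions from $\xi_0$ exist for $t\geq 0$ and stay in a common bounded set.
\item[(A.2)] $\tau>2\Dmax$.
\item[(A.3)] There is $\rho\in\,]0,1[$ such that, for all $\phi,\phi'\in\mathcal R$, $u\in U$ and $\Delta\in\mathcal D_\tau$,
\[
\|x_\tau(\phi,u,\Delta)-x_\tau(\phi',u,\Delta)\|_\infty\le\rho\|\phi-\phi'\|_\infty .
\]
\end{itemize}

Assumption (A.2) is also made in \cite{PPD}. Assumption (A.3) holds when $\Sigma$ is incrementally input--delay--to--state stable ($\delta$--IDSS) in the sense of \cite{PPD} with transient bound $\beta(s,t)=Ke^{-\lambda t}s$, and $\tau$ satisfies the condition $\beta(\eps,\tau)<\eps$ imposed there.

\begin{definition}
A \emph{specification} is a pair $(G,O)$ of subsets of $\mathbb{R}^n$, the goal and the obstacle. A trajectory \emph{fulfils} it at time $T$ with margin $\eps\ge0$ if
\[
\mathcal B_\eps(x(T))\subseteq G\qquad\text{and}\qquad \mathcal B_\eps(x(t))\cap O=\varnothing\quad\text{for all }t\in[0,T].
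\]
\end{definition}

\begin{definition}
A \emph{history controller} selects the input of period $k$ as a function of $x_0,x_\tau,\dots,x_{k\tau}$. A \emph{sample controller} selects it as a function of measurements $o_1,\dots,o_k\in\mathbb{R}^n$. A sample controller \emph{has $N$ states} if it can be written as $\mu_k=F(\mu_{k-1},o_k)$, $u(k\tau)=H(\mu_k)$, where $\mu_0$ is fixed and $\mu_k$ ranges over a set of $N$ elements.

A controller \emph{enforces} a specification \emph{with margin $\eps$} if every closed--loop trajectory fulfils it with margin $\eps$ at some time $T$. This is required for all delay signals and, for sample controllers, for all measurements with $\|o_k-x(k\tau)\|\le\eps$. It does so \emph{within time $T_0$} if one can always take $T\le T_0$.
\end{definition}

No regularity is required of controllers. Margin $0$ is the weakest requirement and corresponds to exact measurements.

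\section{Incremental Stability in a Weak Norm}

Throughout the paper $C$ denotes positive constants that depend only on the system and may change from line to line. For a history $h$ set
\[
|h|_*=\|h(0)\|+\max_{\vartheta\in[-\Dmax,0]}\Big\|\int_\vartheta^0h(s)\,ds\Big\| .
\]

\begin{lemma}\label{lem:weak}
For all $\phi,\phi'\in\mathcal R$, $u\in U$, $\Delta\in\mathcal D_\tau$ and $t\in[0,\tau]$,
\[
\|x(t,\phi,u,\Delta)-x(t,\phi',u,\Delta)\|\le C|\phi-\phi'|_* .
\]
\end{lemma}

\begin{proof}
Let $h=\phi-\phi'$. The difference $e$ of the two solutions satisfies $\dot e(t)=A(t)e(t)+B(t)e(t-\Delta(t))$, where $A$ and $B$ are the partial Jacobians of $f$ averaged over the segment between the two arguments. By (A.1) the solutions are uniformly Lipschitz. Hence $A$ and $B$ are uniformly bounded and uniformly Lipschitz on $[0,\tau]$.

The map $t\mapsto t-\Delta(t)$ has an $M$--Lipschitz derivative with values in $[1-d,1+d]$. Its inverse $\zeta$ therefore has a uniformly bounded and uniformly Lipschitz derivative. For $t\le\zeta(0)$,
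\[
\int_0^tB(s)e(s-\Delta(s))\,ds=\int_{-\Delta(0)}^{t-\Delta(t)}B(\zeta(\vartheta))\,\zeta'(\vartheta)\,h(\vartheta)\,d\vartheta ,
\]
and integration by parts bounds the right--hand side by $C|h|_*$. For $s\ge\zeta(0)$ the delayed argument lies in $[0,s]$. Thus $\bar e(t)=\max_{[0,t]}\|e\|$ satisfies $\bar e(t)\le C|h|_*+C\int_0^t\bar e(s)\,ds$, and Gronwall's inequality applies.
\end{proof}

\begin{lemma}\label{lem:net}
For $\delta\in\,]0,1]$, the set $\mathcal R$ contains a $\delta$--net for $|\cdot|_*$ with at most $\exp(C\delta^{-1/4})$ elements.
\end{lemma}

\begin{proof}
Solutions are uniformly Lipschitz, so by (\ref{sys}) $\dot x$ is uniformly Lipschitz within each period. For $t\in[k\tau+\Dmax,(k+1)\tau]$ the delayed argument lies in the same period as $t$. On this interval
\[
\ddot x(t)=\partial_1f\,\dot x(t)+\partial_2f\,\dot x(t-\Delta(t))\,(1-\dot\Delta(t))
\]
is therefore uniformly bounded and uniformly Lipschitz. By (A.2) the interval contains $[(k+1)\tau-\Dmax,(k+1)\tau]$. Hence the primitives $\vartheta\mapsto\int_\vartheta^0\phi$ of the histories $\phi\in\mathcal R\setminus\{\xi_0\}$ are bounded in $C^3$ and have uniformly Lipschitz third derivatives.

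By the theorem of Kolmogorov and Tikhomirov \cite{KT59}, such a class of functions on a compact interval can be split into $\exp(C\delta^{-1/4})$ parts of uniform diameter at most $\delta/2$. Split each part into $C\delta^{-n}$ pieces on which $\phi(0)$ varies by at most $\delta/2$. Then select one history from each nonempty piece, and add $\xi_0$.
\end{proof}

For $\phi,\phi'\in\mathcal R$ define the pseudometric
\[
\mathbf d(\phi,\phi')=\sup_{u,\Delta}\ \sup_{k\ge0}\ \rho^{-k}\max_{t\in[k\tau,(k+1)\tau]}\|x(t,\phi,u,\Delta)-x(t,\phi',u,\Delta)\| ,
\]
where $u$ and $\Delta$ range over all inputs and delay signals. It plays the role of a bisimulation function \cite{GP07}.

\begin{proposition}\label{prop:d}
For all $\phi,\phi'\in\mathcal R$, $u\in U$ and $\Delta\in\mathcal D_\tau$,
\[
\mathbf d(\phi,\phi')\le C|\phi-\phi'|_*,\qquad
\mathbf d\big(x_\tau(\phi,u,\Delta),x_\tau(\phi',u,\Delta)\big)\le\rho\,\mathbf d(\phi,\phi').
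\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:weak} and $\tau>\Dmax$, the two histories at time $\tau$ are at uniform distance at most $C|\phi-\phi'|_*$. By (A.3), their distance at time $k\tau$, $k\geq1$, is at most $C\rho^{k-1}|\phi-\phi'|_*$. Lemma \ref{lem:weak}, applied in period $k$, now gives the first inequality. The second follows by shifting $k$ in the definition of $\mathbf d$.
\end{proof}

\section{Existence of Symbolic Controllers}

\subsection{A Symbolic Model}
Fix $\eps\in\,]0,1]$. By Lemma \ref{lem:net} and Proposition \ref{prop:d} there are a set $Q\subseteq\mathcal R$ containing $\xi_0$ and a map $\pi:\mathcal R\to Q$ such that
\begin{equation}\label{Qsize}
|Q|\le\exp(C\eps^{-1/4}),\qquad \mathbf d(\phi,\pi(\phi))\le(1-\rho)\eps/4 .
\end{equation}
A \emph{transition} is a triple $(q,u,\Delta)\in Q\times U\times\mathcal D_\tau$. Its \emph{segment} is the solution $x(\cdot,q,u,\Delta)$ on $[0,\tau]$, and its \emph{successor} is $q^+=\pi(x_\tau(q,u,\Delta))$. Proposition \ref{prop:d} gives
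\begin{equation}\label{step}
\mathbf d(\phi,q)\le\frac{\eps}{4}\ \Longrightarrow\
\begin{cases}
\mathbf d(x_\tau(\phi,u,\Delta),q^+)\le\eps/4,\\
\|x(t,\phi,u,\Delta)-x(t,q,u,\Delta)\|\le\eps/4,\quad t\in[0,\tau].
\end{cases}
\end{equation}
Unlike the model of \cite{PPD}, this model does not require $q$ to be uniformly close to the history that it represents.

An input and a delay signal determine a trajectory $x$ from $\xi_0$ and a \emph{run} $q_0=\xi_0,q_1,\dots$ of the model. By (\ref{step}), the segments of the run stay within $\eps/4$ of $x$.

Fix a specification. Call a transition \emph{final} if its segment fulfils the specification with margin $3\eps/4$. Call it \emph{neutral} if it is not final and the balls of radius $3\eps/4$ along its whole segment avoid $O$. Call it \emph{unsafe} otherwise. A run \emph{wins} if it has a transition that is not neutral, and the first such transition is final. By (\ref{step}):
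\begin{itemize}
\item[(P1)] If the trajectory fulfils the specification with margin $\eps$, then the run wins.
\item[(P2)] If the run wins within $k$ transitions, then the trajectory fulfils the specification with margin $\eps/2$ by time $k\tau$.
\end{itemize}

\subsection{Upper Bounds}

\begin{theorem}\label{th:upper}
Let $\Sigma$ satisfy (A.1--3). There is $C>0$ such that the following hold for every $\eps\in\,]0,1]$ and every specification, with $N_\eps=\exp(C\eps^{-1/4})$.
\begin{itemize}
\item[(i)] If some history controller enforces the specification with margin $\eps$, then some history controller enforces it with margin $\eps/2$ within time $N_\eps$.
\item[(ii)] If some sample controller enforces it with margin $\eps$, then some sample controller with at most $\exp(N_\eps)$ states enforces it with margin $\eps/2$ within time $\exp(N_\eps)$.
\item[(iii)] A sample controller with $N$ states that enforces it with margin $\eps$ also enforces it with margin $\eps/2$ within time $N N_\eps$.
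\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $W_0=\varnothing$. Let $W_{j+1}$ be the set of $q\in Q$ that admit an input $u$ for which every transition $(q,u,\Delta)$ is final, or is neutral with successor in $W_j$. These sets increase to $W=W_{|Q|}$. Suppose that $\xi_0\notin W$. Then against any controller the delay can be chosen, period by period, so that each transition is unsafe, or is neutral with successor outside $W$, until an unsafe one occurs. Such a run does not win, which contradicts (P1). Hence $\xi_0\in W$.

At time $k\tau$ the new controller finds the least $j$ for which some $q\in W_j$ satisfies $\mathbf d(x_{k\tau},q)\le\eps/4$, and applies the corresponding input. By (\ref{step}), either the specification is fulfilled with margin $\eps/2$ in this period, or the obstacle is avoided with that margin and $j$ decreases. At most $|Q|$ periods are needed.

(ii) We use the subset construction of \cite{Reif84}. Call $u$ \emph{admissible} at $S\subseteq Q$ if no transition $(q,u,\Delta)$ with $q\in S$ is unsafe. Let $\mathrm{Post}(S,u,o)$ be the set of those successors $q^+$ of neutral transitions $(q,u,\Delta)$, $q\in S$, that satisfy $\|o-q^+(0)\|\le3\eps/4$. Let $\mathcal W_0=\{\varnothing\}$. Let $\mathcal W_{j+1}$ consist of the sets $S$ that have an admissible $u$ with $\mathrm{Post}(S,u,o)\in\mathcal W_j$ for all $o$. These families increase to $\mathcal W=\mathcal W_{2^{|Q|}}$.

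Suppose that $S_0=\{\xi_0\}\notin\mathcal W$. As long as the given controller plays admissible inputs, we can feed it measurements for which $S_{k+1}=\mathrm{Post}(S_k,u(k\tau),o_{k+1})\notin\mathcal W$. In particular $S_{k+1}\ne\varnothing$. If it eventually plays an inadmissible input, tracing predecessors gives a path of neutral transitions followed by an unsafe one. Otherwise K\H{o}nig's lemma gives an infinite path of neutral transitions. In both cases the trajectory with the same inputs and delays satisfies $\|o_k-x(k\tau)\|\le\eps$. It is therefore a closed--loop trajectory, or the beginning of one, and its run does not win. This contradicts (P1). Hence $S_0\in\mathcal W$.

The new controller has state set $\mathcal W$, initial state $S_0$ and update map $\mathrm{Post}$. At $S\in\mathcal W_{j+1}\setminus\mathcal W_j$ it applies an input witnessing $S\in\mathcal W_{j+1}$. If the noise is at most $\eps/2$, then $q_k\in S_k$ as long as all transitions have been neutral. Since $S_k$ becomes empty within $2^{|Q|}$ steps, a transition that is not neutral occurs by then. The first one is final because the input is admissible. Now apply (P2).

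(iii) Consider a closed--loop trajectory with noise at most $\eps/2$. Its run wins by (P1), and $\|o_k-q_k(0)\|\le3\eps/4$. Suppose that the first $N|Q|$ transitions are neutral. Then $(\mu_k,q_k)=(\mu_l,q_l)$ for some $k<l\le N|Q|$. Repeat forever the delays of periods $k,\dots,l-1$ and the measurements $o_{k+1},\dots,o_l$. The controller and the run then cycle, and all transitions are neutral. By (\ref{step}) the repeated measurements are within $\eps$ of the samples of the new trajectory, which contradicts (P1). So the run wins within $N|Q|$ transitions, and (P2) applies.

In all three cases the stated bounds follow from (\ref{Qsize}) after enlarging $C$.
\end{proof}

\begin{remark}
Suppose that the delay is a known constant. By (A.3), $Q$ can then be generated by quantized input words of length $O(\log(1/\eps))$, as in \cite{Gir14}, and the sets $S_k$ have at most one element. The bounds in (ii) drop to $\exp(O(\log^2(1/\eps)))$. The growth established in the next section is thus caused by the uncertainty in the delay.
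\end{remark}

\section{A Worst--Case Example}

Fix any $0<\Dmin<\Dmax\le\frac32\Dmin$, $d\in\,]0,1[$ and $M>0$. Put $D=(\Dmin+\Dmax)/2$, so that $|\Delta(t)-D|\le D/5$. Consider the system with state $x=(c_1,c_2,z,y,w,v)$, input set $U=[-1,1]^2$ and equations
\begin{equation}\label{plant}
\Sigma^\circ:\quad\left\{
\begin{aligned}
\dot c_1&=-c_1+u_1, &\qquad \dot z&=-z+c_1(t-\Delta(t)),\\
\dot c_2&=-2c_2+2u_1, & \dot y&=-y+z,\\
\dot v&=-v+u_2, & \dot w&=-w+z(t-\Delta(t)).
\end{aligned}\right.
\end{equation}
The structure is triangular. Hence two solutions with the same input and delay satisfy $\|x_t-x'_t\|_\infty\le Ke^{-t/2}\|x_0-x'_0\|_\infty$, where $K$ depends only on $\Dmax$. Fix $\tau=pD$, with an integer $p\ge3$ so large that $Ke^{-\tau/2}<1$ and $\tau\ge2$.

Let $x^*$ be the $2\tau$--periodic solution on $\mathbb{R}$ for $\Delta\equiv D$, $u_2\equiv0$ and $u_1=(-1)^k$ in period $k$. Let $\xi_0=x_0^*$. All solutions from $\xi_0$ stay in $[-1,1]^6$, so (A.1--3) hold.

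The pair $c=(c_1,c_2)$ will serve as a clock. Small variations of the delay write symbols into $y$. A combination of $z$, $y$ and $w$ reproduces the symbols written $D$ time units earlier. The controller uses $v$ to announce that it wants to finish.

We use the scales
\begin{equation}\label{scales}
\ell=(\eps/a^2)^{1/4},\qquad \sigma=a\ell^4=\eps/a,\qquad J=\lfloor D/(5\ell)\rfloor-1 .
\end{equation}
Here $\ell$ is the duration of a symbol, $\sigma$ is its amplitude unit, and $J$ is the number of symbols in a delay interval. We first fix $a\in\,]0,1[$ sufficiently small, and then take $\eps$ sufficiently small depending on $a$. The constants $C$, and those implicit in $O(\cdot)$, do not depend on $a$, $\eps$, the time, the input or the delay signal.

\subsection{The Clock}
Let $\alpha=\tanh(\tau/2)$, $\gamma=1/(1+\alpha^2)$ and $g_\pm(c)=1\mp c_2-\gamma(1\mp c_1)^2$. Along solutions of (\ref{plant}),
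\begin{equation}\label{gpm}
\dot g_\pm+2g_\pm=2(1\mp u_1)\big(1-\gamma(1\mp c_1)\big).
\end{equation}
Both functions vanish at $c^*(0)=-(\alpha,2\alpha\gamma)$ and at $c^*(\tau)=-c^*(0)$. So the orbit $\Gamma$ of $c^*$ consists of the two parabolic arcs $\Gamma_\pm=\{g_\pm=0,\ |c_1|\le\alpha\}$. Since $g_++g_-=2\gamma(\alpha^2-c_1^2)$, the arcs meet only at their endpoints, and they do so transversally. Moreover $|\dot c_1^*|\ge1-\alpha$. Hence $c^*:\mathbb{R}/2\tau\mathbb{Z}\to\Gamma$ is bi--Lipschitz.

Define the \emph{phase} $\theta(x)\in\mathbb{R}/2\tau\mathbb{Z}$, as a function of $c$ alone, so that $c^*(\theta(x))$ is a point of $\Gamma$ nearest to $c$. With distances between phases taken modulo $2\tau$,
\begin{equation}\label{phase}
|\theta(x)-t|\le C\|c-c^*(t)\|\qquad\text{for all }x\text{ and }t.
\end{equation}

\begin{lemma}\label{lem:clock}
There are $t_c\in\,]0,\tau[$ and $C_0>0$ such that the following hold for small $\eps$, whenever $\|c(k\tau)-c^*(k\tau)\|\le C_0\eps$.
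\begin{itemize}
\item[(i)] For every input, $|\theta(x(t))-k\tau|<D/5$ on $[k\tau,k\tau+t_c]$.
\item[(ii)] If $\mathrm{dist}(c(t),\Gamma)\le\eps$ on this interval, then $|u_1(k\tau)-(-1)^k|\le C_0\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry let $k=0$. We argue for $c(0)$ in a fixed small neighborhood of $c^*(0)$, which contains the ball of radius $C_0\eps$ once $\eps$ is small. At $c_1=-\alpha$ the last factor in (\ref{gpm}) equals $\gamma\alpha(\alpha\mp1)\neq0$. Since $\|\dot c\|\le4$, we can choose $t_c$ and the neighborhood so that this factor stays bounded away from zero on $[0,t_c]$, and so that (\ref{phase}) gives (i).

For (ii), consider first the limit case in which $c(0)=c^*(0)$ and $c(t)\in\Gamma$ on $[0,t_c]$. Then $g_+g_-\equiv0$. By analyticity one factor vanishes identically, and (\ref{gpm}) gives $u_1=\pm1$. The value $-1$ would make $c_1<-\alpha$, so $u_1=1$.

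By compactness, $u_1$ is therefore as close to $1$ as we wish when $\eps$ and the neighborhood are small. On $[t_c/2,t_c]$ the point $c(t)$ is then bounded away from $\Gamma_-$. So it is within $\eps$ of $\Gamma_+$, and $|g_+|\le C\eps$. Integrating (\ref{gpm}) over $[t_c/2,t_c]$ gives $|1-u_1|\le C_0\eps$, with $C_0$ independent of $c(0)$.
\end{proof}

We call an input \emph{tame} in period $k$ if $|u_1(k\tau)-(-1)^k|\le C_0\eps$.

\subsection{The Delay Line}
In this subsection the input is tame in all periods up to the time considered. Let $\bar x$ be the solution for this input and $\Delta\equiv D$, extended by $x^*$ to negative times. Each equation in (\ref{plant}) has unit gain. So all coordinates of $\bar x-x^*$, except $v$, are bounded by $C_0\eps$.

Call $[iD,(i+1)D]$ the $i$--th \emph{round}, and $[iD+D/5,\,iD+4D/5]$ its \emph{core}. Inside each round $c_1$ and $\bar z$ are smooth, with uniformly bounded derivatives of each fixed order. In period $k$ we have $\ddot c_1=-\dot c_1$ and $(-1)^k\dot c_1\ge(1-\alpha)/2$. Using also $\ddot{\bar z}+\dot{\bar z}=\dot c_1(t-D)$, we can define and differentiate, inside each round,
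\begin{equation}\label{kappa}
\kappa(t)=\frac{\dot{\bar z}(t-D)}{\dot c_1(t-D)},\qquad
\dot\kappa(t)=\frac{\dot c_1(t-2D)}{\dot c_1(t-D)} .
\end{equation}
Thus $\dot\kappa$ is constant in round $i$. It equals $e^D$ if $i\not\equiv1\pmod p$, and it is negative if $i\equiv1\pmod p$.

Let $x$ be the solution for the same input and any delay signal. It differs from $\bar x$ only through $e_z=z-\bar z$, $e_y=y-\bar y$ and $e_w=w-\bar w$, which we set to zero at negative times. Put
\[
\eta(t)=c_1(t-\Delta(t))-c_1(t-D),\qquad
\mathcal E(t)=e_w(t)-\kappa(t)e_z(t)+\dot\kappa(t)e_y(t).
\]
Then $\dot e_z+e_z=\eta$ and $\dot e_y+e_y=e_z$. The next lemma says that $\mathcal E(t)$ is an echo of $e_y(t-D)$, up to a quadratic error.

\begin{lemma}\label{lem:echo}
Inside each round,
\begin{align}
\Big(\frac{d}{dt}+1\Big)(e_w-\kappa e_z)&=e_z(t-D)-\dot\kappa\,e_z(t)+R(t),\label{echo1}\\
\Big(\frac{d}{dt}+1\Big)\big(\mathcal E(t)-e_y(t-D)\big)&=R(t),\label{echo2}
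\end{align}
where $R(t)=0$ whenever $\Delta(t)=D$. For $t$ in a core,
\begin{equation}\label{eta}
\eta(t)=-\dot c_1(t-D)\big(e^{\Delta(t)-D}-1\big),
\end{equation}
\begin{equation}\label{Rbound}
|R(t)|\le C|\eta(t)|\big(|\eta(t)|+\sup|\dot e_z|\big),
\end{equation}
where the supremum is taken between $t-\Delta(t)$ and $t-D$.
\end{lemma}

\begin{proof}
Since $\dot e_w+e_w=z(t-\Delta(t))-\bar z(t-D)$, equation (\ref{echo1}) holds with
\[
R(t)=\big[\bar z(t-\Delta(t))-\bar z(t-D)-\kappa(t)\eta(t)\big]+\big[e_z(t-\Delta(t))-e_z(t-D)\big].
\]
Equation (\ref{echo2}) follows because $\dot\kappa$ is constant and $\dot e_y+e_y=e_z$.

For $t$ in a core, both $t-\Delta(t)$ and $t-D$ lie in the preceding round, where $\ddot c_1=-\dot c_1$. This gives (\ref{eta}), and hence $|\Delta(t)-D|\le C|\eta(t)|$. The first bracket in $R$ is an increment of the function $s\mapsto\bar z(s)-\kappa(t)c_1(s)$, whose derivative vanishes at $s=t-D$. It is therefore $O(|\Delta(t)-D|^2)$. The second bracket is at most $|\Delta(t)-D|\sup|\dot e_z|$ in absolute value.
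\end{proof}

These quantities can be read from the current state alone. Let $\kappa^*$ be the $2\tau$--periodic function given by (\ref{kappa}) for $\bar x=x^*$. For a point $x\in\mathbb{R}^6$ with phase $\theta$, write $\tilde z,\tilde y,\tilde w$ for the corresponding coordinates of $x-x^*(\theta)$. Define
\[
Z(x)=\frac{\ell\tilde z}{\sigma},\qquad Y(x)=\frac{\tilde y}{\sigma},\qquad
E(x)=\frac{\tilde w-\kappa^*(\theta)\tilde z+\dot\kappa^*(\theta)\tilde y}{\sigma},
\]
where $E$ is used only when $\theta$ lies in a core.

\begin{lemma}\label{lem:readout}
Every $x'\in\mathcal B_\eps(x(t))$ satisfies $|\theta(x')-t|\le C\eps\le0.01\,\ell$. The numbers $Z(x')$, $Y(x')$ and $E(x')$ differ by at most $0.01$ from $\ell e_z(t)/\sigma$, $e_y(t)/\sigma$ and $\mathcal E(t)/\sigma$, respectively.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{phase}) and (\ref{scales}). Since $x^*$ is Lipschitz, $\tilde z,\tilde y,\tilde w$ differ from $e_z(t),e_y(t),e_w(t)$ by $O(\eps)$. If $\theta(x')$ lies in a core, then $t$ lies inside the same round modulo $2\tau$. In that case (\ref{kappa}) and (\ref{plant}) show that $\kappa^*(\theta(x'))-\kappa(t)$ and $\dot\kappa^*(\theta(x'))-\dot\kappa(t)$ are $O(\eps)$. All three errors are thus $O(\eps/\sigma)=O(a)$.
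\end{proof}

\subsection{The Counter and the Specification}
In round $i$ we use the local coordinate $s$ given by
\[
t_i(s)=iD+2D/5+s\ell .
\]
The \emph{window} of the round is $t_i([0,J+1])\subseteq[iD+2D/5,\,iD+3D/5]$. It holds the \emph{cells} $(i,j)$, $1\le j\le J$. Cell $(i,j)$ has center $s_{ij}=j$ if $i$ is even, and $s_{ij}=j+\frac12$ if $i$ is odd.

A \emph{tile} consists of a mode, which is \textsf{init}, \textsf{dec} or \textsf{load}, and three bits $\mathsf m,\mathsf b,\mathsf r$. They are a digit of a stored number, a digit of a counter, and a borrow. A \emph{domino} is an ordered pair of tiles with the same mode, in which the borrow of the second tile equals $\mathsf r(1-\mathsf b)$ computed from the first. We identify tiles and dominoes with distinct integers $1,\dots,\Lambda$.

A \emph{table} assigns a label $\lambda_{ij}\in\{1,\dots,\Lambda\}$ to each cell with $i\ge0$. We put $\lambda_{-1,j}=0$. The \emph{rules} are as follows.
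\begin{itemize}
\item[(R1)] For even $i$, the label $\lambda_{ij}$ is a tile, with bits $\mathsf m',\mathsf b',\mathsf r'$, and $\mathsf r'=1$ if $j=1$. If $\lambda_{i-1,j}=0$, its mode is \textsf{init} and $\mathsf b'=\mathsf m'$. Otherwise $\lambda_{i-1,j}$ is a domino whose first tile has bits $\mathsf m,\mathsf b,\mathsf r$ with $\mathsf m'=\mathsf m$, and one of the following holds:
\begin{itemize}
\item $\lambda_{ij}$ has mode \textsf{load}, $\mathsf b=0$ and $\mathsf b'=\mathsf m$;
\item $\lambda_{ij}$ has mode \textsf{dec}, $\mathsf b'=\mathsf b+\mathsf r \bmod 2$, and $(\mathsf b,\mathsf r)\ne(0,1)$ if $j=J$.
\end{itemize}
\item[(R2)] For odd $i$, the label $\lambda_{ij}$ is a domino with first tile $\lambda_{i-1,j}$.
\item[(R3)] For odd $i$ and $j<J$, the label $\lambda_{ij}$ is a domino with second tile $\lambda_{i-1,j+1}$.
\end{itemize}
Each rule of round $i$ requires one pair $(\lambda_{ij},\lambda_{i-1,j'})$ to lie in a set of \emph{allowed pairs} of integers, which depends on $i$ only through its parity. The \emph{checkpoint} of the rule is $(s_{ij}+s_{i-1,j'})/2$. It is at distance $1/4$ from both centers.

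\begin{lemma}\label{lem:counter}
Suppose that the rules hold in rounds $0,\dots,2k+1$, and let $m=\sum_j\mathsf m_j2^{j-1}$ be the number stored in round $0$. Then $\lambda_{2k+1,J}$ has mode \textsf{load} if and only if $k$ is a positive multiple of $m+1$. Every $m\in\{0,\dots,2^J-1\}$ occurs in an infinite table that obeys all the rules.
\end{lemma}

\begin{proof}
By (R2) and (R3), adjacent tiles of an even round form dominoes. So they share a mode, and $\mathsf r_j=1$ exactly when $\mathsf b_1=\dots=\mathsf b_{j-1}=0$. Let $b=\sum_j\mathsf b_j2^{j-1}$. Round $0$ has mode \textsf{init} and $b=m$. In later even rounds, mode \textsf{load} requires the previous value of $b$ to be zero and resets it to $m$. Mode \textsf{dec} requires that value to be nonzero and subtracts one. This proves the first claim. Filling the rounds in this way, with any admissible second tile in the last domino, proves the second.
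\end{proof}

Fix a smooth function $\Phi:\mathbb{R}\to[0,1]$ that is supported in $]-\frac12,\frac12[$ and equals $1$ on $[-0.4,0.4]$. Put $C_1=\Lambda(\|\Phi'\|_\infty+1)+1$. Let $\Fault$ be the set of points $x\in\mathbb{R}^6$ for which one of the following holds, for some $i\in\{0,\dots,2p-1\}$:
\begin{itemize}
\item[(F1)] $\theta(x)$ lies in the core of round $i$, and $|Z(x)|>C_1$.
\item[(F2)] $\theta(x)=t_i(s)$ with $|s|\le0.05$, and $\max\{|Y(x)|,|E(x)|\}>0.1$.
\item[(F3)] $\theta(x)=t_i(s)$ with $|s-s_{ij}|\le0.35$ for some $j$, and $Y(x)$ is at distance more than $0.1$ from $\{1,\dots,\Lambda\}$.
\item[(F4)] $\theta(x)=t_i(s)$ with $s$ within $0.05$ of the checkpoint of a rule of round $i$, and $(Y(x),E(x))$ is at distance more than $0.1$ from the allowed pairs of that rule.
\end{itemize}
Further, let
\begin{align*}
\Gate&=\{x:\ v\ge1/2,\ \theta(x)=t_1(s)\text{ with }|s-s_{1J}|\le0.05\},\\
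\Door&=\{x\in\Gate:\ |Y(x)-\lambda|\le0.3\text{ for some domino $\lambda$ of mode \textsf{load}}\}.
\end{align*}
The specification is
\begin{equation}\label{spec}
G_\eps=\Door\cup\Fault,\qquad
O_\eps=(\Gate\setminus\Door)\cup\{x:\ \mathrm{dist}(c,\Gamma)>\eps\}.
\end{equation}
Informally, the controller must keep the clock running. It wins if the delay breaks a rule. Otherwise it must enter the gate just after the counter has been reloaded. Note that every point of $G_\eps$ has its phase in a core.

\subsection{Writing and Reading a Table}
We first show that the delay can run the counter without affecting the samples. Given an infinite table that obeys the rules, set
\[
\omega(t)=\sigma\sum_{i\ge0}\sum_{j=1}^J\lambda_{ij}\,\Phi\Big(\frac{t-t_i(s_{ij})}{\ell}\Big).
\]
The terms have disjoint supports, and each is supported in the window of its round.

\begin{lemma}\label{lem:write}
A $C^\infty$ delay signal can be chosen, its values in period $k$ depending only on the table and on the inputs of periods $0,\dots,k$, with the following property. If the input is tame in periods $0,\dots,k$, then $x((k+1)\tau)=\bar x((k+1)\tau)$ and
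\[
x(t)\notin\Fault,\qquad |Y(x(t))-\omega(t)/\sigma|\le0.02\qquad\text{for }0\le t\le(k+1)\tau .
\]
\end{lemma}

\begin{proof}
From the first period that is not tame onwards, let $\Delta=D$. Before it we proceed by induction on $k$. We shift time so that the current period is $[0,\tau]$, and we have $e_z(0)=e_y(0)=e_w(0)=0$.

Fix a smooth $\Psi\ge0$ with integral $1$ and support in $]0.7D,0.8D[$. Put $\psi(t)=e^{-t}(\Psi(t-D)-\Psi(t))$. For a parameter $\chi\in[-\sigma,\sigma]$ we prescribe
\begin{equation}\label{ez}
e_z=\dot\omega+\omega+\chi\psi\qquad\text{on }[0,\tau].
\end{equation}
Then $\eta=\dot e_z+e_z$ is smooth and supported inside the cores. By (\ref{scales}), $|\eta^{(j)}|\le Ca\ell^{2-j}$ for $j=0,1,2$. By (\ref{eta}), the function (\ref{ez}) is produced by the delay
\[
\Delta(t)=D+\log\big(1-\eta(t)/\dot c_1(t-D)\big).
\]
This delay is smooth and equals $D$ outside the cores. Moreover $|\Delta-D|$, $|\dot\Delta|$ and $|\ddot\Delta|$ are at most $Ca$, so $\Delta\in\mathcal D_\tau$ for small $a$.

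Since $\int e^t\psi\,dt=0$, we have $e_y=\omega+O(|\chi|)$ and $e_y(\tau)=e_z(\tau)=0$. The bound $|\dot e_z|\le Ca\ell^2$ holds in this period and in the previous one. So Lemma \ref{lem:echo} gives $|R|\le Ca^2\ell^4=Ca\sigma$.

We now choose $\chi$ so that $e_w(\tau)=0$. The function $e_w-\kappa e_z$ is continuous, because $e_z$ vanishes near the endpoints of the rounds. By (\ref{echo1}),
\[
e^\tau e_w(\tau)=\int_0^\tau e^t\big(e_z(t-D)-\dot\kappa(t)e_z(t)+R(t)\big)\,dt .
\]
The terms that contain $\omega$ integrate to zero over each round, since $e^t(\dot\omega+\omega)$ is the derivative of $e^t\omega$ and $\dot\kappa$ is constant there. As $p\ge3$, the correction $\psi$ of the previous period does not appear, and $\psi(t-D)$ is supported in $[0,\tau]$ and also contributes zero. Let $\dot\kappa_0=e^D$ and $\dot\kappa_1<0$ be the values of $\dot\kappa$ in the first two rounds of the period. We obtain
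\[
e^\tau e_w(\tau)=(\dot\kappa_0-\dot\kappa_1)\chi+O(a\sigma),\qquad \dot\kappa_0-\dot\kappa_1>1 .
\]
The left--hand side is continuous in $\chi$. For small $a$ it therefore vanishes at some $\chi\in[-\sigma,\sigma]$, and this $\chi$ is $O(a\sigma)$. With this choice $x(\tau)=\bar x(\tau)$.

The function $e_w-\kappa e_z-\omega(t-D)+\dot\kappa\,\omega$ is continuous and vanishes at $0$. By (\ref{echo1}), its image under $d/dt+1$ is $O(a\sigma)$. So the function itself is $O(a\sigma)$, and
\[
e_y(t)=\omega(t)+O(a\sigma),\qquad \mathcal E(t)=\omega(t-D)+O(a\sigma).
\]
By Lemma \ref{lem:readout}, $Y(x(t))$ and $E(x(t))$ are within $0.02$ of $\omega(t)/\sigma$ and $\omega(t-D)/\sigma$. Also $|Z(x(t))|\le C_1$ by (\ref{ez}), which excludes (F1).

Finally, the phase differs from $t$ by at most $0.01\,\ell$. At the phases in (F2), both $\omega(t)$ and $\omega(t-D)$ vanish. At those in (F3), $\omega(t)/\sigma$ is a label. At those in (F4), $(\omega(t),\omega(t-D))/\sigma$ is the pair of labels to which the rule refers, and this pair is allowed. Hence $x(t)\notin\Fault$.
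\end{proof}

Conversely, a delay signal that does not let the controller win through $\Fault$ has to run the counter.

\begin{lemma}\label{lem:read}
Consider a tame input and any delay signal. Let $i$ be odd and $\hat t=t_i(J+0.4)$. Suppose that $\mathcal B_\eps(x(t))\not\subseteq\Fault$ for all $t\in[0,\hat t\,]$. Then there are labels that obey the rules in rounds $0,\dots,i$ and satisfy $|e_y(\hat t)/\sigma-\lambda_{iJ}|\le0.11$.
\end{lemma}

\begin{proof}
All times below are at most $\hat t$. At each time we apply Lemma \ref{lem:readout} to a point of $\mathcal B_\eps(x(t))\setminus\Fault$.

We first bound $R$. For $0\le l\le i$ let $I_l=[lD+D/4,\,lD+3D/4]\cap[0,\hat t\,]$, an interval of length at least $3D/20$. By (F1), $|e_z|\le C\sigma/\ell=Ca\ell^3$ on $I_l$. So $\eta=\dot e_z+e_z$ has a primitive $P$ on $I_l$ with $|P|\le Ca\ell^3$. By (\ref{eta}) and the bounds on $\dot\Delta$ and $\ddot\Delta$, we have $|\ddot\eta|\le C$ on $I_l$. Taylor's formula gives
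\[
\eta(t)=\frac{-3P(t)+4P(t+h)-P(t+2h)}{2h}+O(h^2).
\]
Take $h=\pm a^{1/3}\ell$, with the sign chosen so that $t+2h\in I_l$. It follows that $|\eta|$, $|\dot e_z|$ and $|\Delta-D|$ are at most $Ca^{2/3}\ell^2$ on $I_l$. For $t$ in the window of round $l$, the points $t-D$ and $t-\Delta(t)$ then lie in $I_{l-1}$, or are negative if $l=0$. By (\ref{Rbound}), in every window,
\begin{equation}\label{Rsmall}
|R|\le Ca^{4/3}\ell^4=Ca^{1/3}\sigma\le0.01\,\sigma .
\end{equation}

By (F2), $|e_y|$ and $|\mathcal E|$ are at most $0.11\,\sigma$ at each time $t_l(0)$. So
\begin{equation}\label{echoerr}
|\mathcal E(t)-e_y(t-D)|\le0.22\,\sigma
\end{equation}
at the start of each window. By (\ref{echo2}) and (\ref{Rsmall}), this bound persists throughout the window.

By (F3), $e_y(t_l(s))/\sigma$ is within $0.11$ of $\{1,\dots,\Lambda\}$ for $|s-s_{lj}|\le0.3$. By continuity the nearest integer is constant on this range. We call it $\lambda_{lj}$.

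Consider a rule on $(\lambda_{lj},\lambda_{l-1,j'})$ with $l\le i$. Its checkpoint is at most $J+1/4$, so it is passed before $\hat t$. By (F4), at that time $(e_y,\mathcal E)/\sigma$ is within $0.11$ of an allowed pair $(\lambda,\lambda')$. Then $|\lambda-\lambda_{lj}|\le0.22$, and by (\ref{echoerr}), $|\lambda'-\lambda_{l-1,j'}|\le0.44$. These differences are integers, so they vanish and the rule holds.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $0<\Dmin<\Dmax\le\frac32\Dmin$, $d\in\,]0,1[$ and $M>0$. Let $\Sigma^\circ$ be the linear system (\ref{plant}), with $\tau$ and $\xi_0$ chosen as above, so that (A.1--3) hold. There is $C>0$ such that, for all sufficiently small $\eps>0$, the specification (\ref{spec}) has the following properties.
\begin{itemize}
\item[(i)] An open--loop input enforces it with margin $\eps$.
\item[(ii)] No sample controller enforces it within time $\exp(\exp(\eps^{-1/4}/C))$, even with margin $0$.
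\item[(iii)] No history controller enforces it within time $\exp(\eps^{-1/4}/C)$, even with margin $0$.
\item[(iv)] Every sample controller that enforces it with a margin $\nu\in\,]0,1]$ has at least $\exp\big(\exp(\eps^{-1/4}/C)-C\nu^{-1/4}\big)$ states.
\end{itemize}
\end{theorem}

\begin{proof}
From now on $a$ is fixed, and constants may depend on it. By (\ref{scales}), $J\ge\eps^{-1/4}/C$. Let $L=\mathrm{lcm}(1,2,\dots,2^J)$. Since $\mathrm{lcm}(1,\dots,N)\ge2^N$ for all large $N$ \cite{Nair82}, we have $L\ge2^{2^J}$.

(i) Apply $u_1=(-1)^k$ in period $k$. Apply $u_2=0$ before time $(2L-1)\tau$, and $u_2=1$ afterwards. Let $i=2pL+1$ and $\hat t=t_i(J+0.4)$, and fix any delay signal.

The clock stays on $\Gamma$, so $\mathcal B_\eps(x(t))$ can meet $O_\eps$ only inside $\Gate$. This requires a round with index congruent to $1$ modulo $2p$. In such rounds before round $i$ we have $v=0$. In round $i$, up to time $\hat t$, the phase has not reached the range of $\Gate$. Hence $\mathcal B_\eps(x(t))\cap O_\eps=\varnothing$ for $t\le\hat t$. If one of these balls is contained in $\Fault$, we are done.

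Otherwise Lemma \ref{lem:read} applies. Since $m+1$ divides $pL$, Lemma \ref{lem:counter} shows that $\lambda=\lambda_{iJ}$ has mode \textsf{load}. Let $T$ be the first time in $[\hat t,\,t_i(J+0.5)]$ at which $|e_y/\sigma-\lambda|=0.2$, or the right endpoint if there is none. On $[\hat t,T]$, all points of $\mathcal B_\eps(x(t))$ satisfy $|Y-\lambda|\le0.21$. So those in $\Gate$ belong to $\Door$, and the obstacle is avoided.

If $|e_y(T)/\sigma-\lambda|=0.2$, then $\mathcal B_\eps(x(T))\subseteq\Fault$ by (F3). If not, then $T=t_i(s_{iJ})$ and $v(T)\ge1-e^{-\tau}>3/4$, so $\mathcal B_\eps(x(T))\subseteq\Door$. In both cases the specification is fulfilled at time $T$ with margin $\eps$.

(ii) Suppose that a sample controller enforces the specification with margin $0$. Let $u$ be the input that it generates for $\Delta\equiv D$, and let $k_0\le\infty$ be the first period in which $u$ is not tame. For each $m\in\{0,\dots,2^J-1\}$ take a table from Lemma \ref{lem:counter}, and the delay signal that Lemma \ref{lem:write} associates with this table and with $u$. Let $x^m$ be the closed--loop trajectory for that signal.

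By induction on $k$, the samples $x^m(k\tau)$, $k\le k_0$, are those obtained for $\Delta\equiv D$, and the controller applies $u$ in periods $0,\dots,k_0$. In these periods all the trajectories $x^m$ have the same coordinates $c$ and $v$. Let $x^m$ fulfil the specification at time $T_m$, and let $T=\min_mT_m$.

We claim that $T<k_0\tau$. Suppose not. Tameness in the earlier periods gives $\|c(k_0\tau)-c^*(k_0\tau)\|\le C_0\eps$. By Lemma \ref{lem:clock}(i), no $x^m$ visits $G_\eps$ during $[k_0\tau,k_0\tau+t_c]$. So $T>k_0\tau+t_c$, and $O_\eps$ is avoided on this interval. By Lemma \ref{lem:clock}(ii), $u$ is then tame in period $k_0$, a contradiction.

By Lemma \ref{lem:write}, no $x^m(T)$ lies in $\Fault$. Hence one of these points lies in $\Door\subseteq\Gate$. Membership of $\Gate$ depends only on $c$ and $v$, so all of them lie in $\Gate$. As $T\le T_m$, none of them lies in $O_\eps$. Therefore all of them lie in $\Door$.

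Let $2k+1$ be the round that contains $T$. By Lemma \ref{lem:write}, $Y(x^m(T))$ is within $0.02$ of the label $\lambda_{2k+1,J}$ of the $m$--th table. So this label has mode \textsf{load} for every $m$. By Lemma \ref{lem:counter}, $k$ is a positive multiple of each of $1,2,\dots,2^J$. Thus $T\ge2kD\ge2DL$, which proves (ii).

(iii) Take $m=2^J-1$. Lemma \ref{lem:write} chooses the delay in each period from the inputs applied so far, so it can be used in closed loop with any history controller. Suppose that the resulting trajectory fulfils the specification at time $T$. As in (ii), $T$ precedes the first period that is not tame, and $x(T)\in\Door$. So $T$ lies in a round $2k+1$ where $k$ is a positive multiple of $2^J$. Hence $T\ge2^{J+1}D$.

(iv) Suppose that the controller has $N$ states. By Theorem \ref{th:upper}(iii), it enforces the specification with margin $\nu/2$, and hence with margin $0$, within time $N\exp(C\nu^{-1/4})$. Comparing with (ii) gives the claim.
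\end{proof}

With $\nu=\eps/2$, Theorem \ref{th:main} shows that the bounds in Theorem \ref{th:upper}(i) and (ii) can be improved only in the value of $C$.

\begin{remark}
The proofs of (ii) and (iii) use only $C^\infty$ delay signals. These bounds therefore remain valid if the delay is not allowed to jump at the sampling times.
\end{remark}

\begin{remark}
A reachability game with complete information and $N$ states, if it can be won, can be won in at most $N$ moves. Suppose that such a game can be won, and that its winning strategies refine, one move per period, to history controllers that enforce (\ref{spec}). Then (iii) gives $N\ge\exp(\eps^{-1/4}/C)$, whichever simulation relation justifies the refinement. In this sense the size (\ref{Qsize}) of our model is optimal as well.
\end{remark}

\section{Conclusion}
We examined how far symbolic control of systems with unknown time--varying delays can be carried, for reach--avoid specifications on $x(t)$ and under (A.1--3). The exponent $1/2$ that comes from first--order splines can be lowered to $1/4$, and no further. Measurements of the history can be replaced by one sample of the state per period whenever the task is robustly achievable from such samples. In the worst case this requires doubly exponential time and a doubly exponential number of controller states, even for a linear plant. The specification that shows this has details at the scale of $\eps$. We have not determined the corresponding bounds for simple sets, such as boxes, or for systems of dimension less than six.

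\begin{thebibliography}{PPDT10}

\bibitem[AGLM92]{AGLM92} F.~T. Arecchi, G.~Giacomelli, A.~Lapucci, and R.~Meucci. Two--dimensional representation of a delayed dynamical system. \emph{Physical Review A}, 45, 1992.

\bibitem[CDHR07]{CDHR07} K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin. Algorithms for omega--regular games with imperfect information. \emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem[Chr86]{Chr86} M.~Chrobak. Finite automata and unary languages. \emph{Theoretical Computer Science}, 47:149--158, 1986.

\bibitem[DG25]{DG25} G.~Delimpaltadakis and G.~Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

\bibitem[Gir14]{Gir14} A.~Girard. Approximately bisimilar abstractions of incrementally stable finite or infinite dimensional systems. In \emph{IEEE Conference on Decision and Control}, 2014.

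\bibitem[GP07]{GP07} A.~Girard and G.~J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Transactions on Automatic Control}, 52(5):782--798, 2007.

\bibitem[HJ99]{HJ99} P.~Haslum and P.~Jonsson. Some results on the complexity of planning with incomplete information. In \emph{European Conference on Planning}, 1999.

\bibitem[KT59]{KT59} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$--entropy and $\eps$--capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem[KZZ20]{KZZ} M.~Khaled, K.~Zhang, and M.~Zamani. A framework for output--feedback symbolic control. arXiv:2011.14848, 2020.

\bibitem[MOS20]{MOS20} R.~Majumdar, N.~Ozay, and A.-K. Schmuck. On abstraction--based controller design with output feedback. In \emph{Hybrid Systems: Computation and Control}, 2020. arXiv:2002.02687.

\bibitem[Nai82]{Nair82} M.~Nair. On Chebyshev--type inequalities for primes. \emph{American Mathematical Monthly}, 89(2):126--129, 1982.

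\bibitem[PGT08]{PGT08} G.~Pola, A.~Girard, and P.~Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. \emph{Automatica}, 44(10):2508--2516, 2008.

\bibitem[PPD10]{PPD} G.~Pola, P.~Pepe, and M.~D. Di~Benedetto. Symbolic models for nonlinear time--varying time--delay systems via alternating approximate bisimulation. arXiv:1011.5835, 2010. Journal version in \emph{International Journal of Robust and Nonlinear Control}, 25:2328--2347, 2015.

\bibitem[PPDT10]{PPDT10} G.~Pola, P.~Pepe, M.~D. Di~Benedetto, and P.~Tabuada. Symbolic models for nonlinear time--delay systems using approximate bisimulations. \emph{Systems \& Control Letters}, 59(6):365--373, 2010.

\bibitem[PT09]{PT09} G.~Pola and P.~Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. \emph{SIAM Journal on Control and Optimization}, 48(2):719--733, 2009.

\bibitem[Rei84]{Reif84} J.~H. Reif. The complexity of two--player games of incomplete information. \emph{Journal of Computer and System Sciences}, 29(2):274--301, 1984.

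\bibitem[SM73]{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{ACM Symposium on Theory of Computing}, 1973.

\bibitem[vEB97]{vEB97} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.

\end{thebibliography}

\section{Appendix: Notation}
On $\mathbb{R}^n$ we use the maximum norm $\|\cdot\|$, and all distances in $\mathbb{R}^n$ refer to it. The closed ball of radius $\eps$ around $x$ is $\mathcal B_\eps(x)$. The uniform norm of a function is $\|\cdot\|_\infty$. A function is $PC^2$ if it is continuously differentiable and has a bounded second derivative outside a finite set. The Jacobians of $f$ with respect to its first and second vector arguments are $\partial_1f$ and $\partial_2f$. A $\delta$--net of a set is a subset within distance $\delta$ of each of its points. The number of elements of a finite set $Q$ is $|Q|$, and $\mathrm{lcm}$ is the least common multiple. Logarithms are natural.

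\end{document}
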